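# PAC Learning at Every Sample Size Under a Known Distribution: A Triple Logarithm and an Optimal Prior

Claude

*Autonomous unpublished manuscript*

## 1 Definitions

The setting is realizable PAC learning. Fix a concept space $\mathbb C$ of VC dimension at most $d$, where $d\ge1$, and a distribution $\mathcal D$ on $\mathcal X$. Examples $x_1,x_2,\dots$ are drawn independently from $\mathcal D$ and labeled by a target $f\in\mathbb C$. We identify a classifier with its positive set, and write $\rho(f,h)=\mathbb P(f\triangle h)$ and $er(h)=\rho(f,h)$. The concepts that agree with $f$ on $x_1,\dots,x_n$ form the set $V_n=V_n(f)$.

Throughout, $\log$ has base 2, and $C,c>0$ are universal constants that may change from line to line. For measurability, we assume that every concept is a pointwise limit of a sequence from a fixed countable $\mathbb C_0\subseteq\mathbb C$.

There are two classical benchmarks. For $n\ge d$, with probability $1-\delta$, all of $V_n$ has error at most of order

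$$\frac{d\log(2n/d)+\log(1/\delta)}{n} \tag{1}$$

(Vapnik, 1982). The best possible distribution-free rate is

$$\frac{d+\log(1/\delta)}{n} \tag{2}$$

(Ehrenfeucht et al., 1989), and majority votes attain it (Hanneke, 2016a; Rawal and Zhivotovskiy, 2026). Between the two lie bounds in terms of the disagreement coefficient of Hanneke (2007), which we use in a form uniform over targets.

**Definition 1.** Let $B(f,s)=\{h\in\mathbb C:\rho(f,h)\le s\}$, and let $DIS(V)$ be the set of points on which two members of $V$ differ. Using outer probability, put

$$\theta(r)=\max\Big\{1,\ \sup_{f\in\mathbb C}\ \sup_{s>r}\frac{\mathbb P(DIS(B(f,s)))}{s}\Big\}.$$

Then $\theta(r)$ is nonincreasing, $r\theta(r)$ is nondecreasing, and $\theta(r)\le\max\{1,1/r\}$.

Hanneke (2009) showed that $\log(2n/d)$ in (1) can be replaced by $\log(2\theta(d/n))$. See Giné and Koltchinskii (2006), Hanneke (2016b), and Kupavskii and Zhivotovskiy (2020) for related and sharper bounds. No bound on all of $V_n$ can improve on (1) in general (Auer and Ortner, 2007).

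Hanneke (2009) also proposed analyzing only a set $\mathbb C_f$ known to contain the algorithm's output. His example was the Closure algorithm, which prefers concepts with small positive regions. On intersection-closed spaces this single preference attains (2) at every sample size (Darnstädt, 2015; Hanneke, 2016b).

We ask how close a fixed preference can come to (2) for a *general* concept space. The preference may depend on $\mathbb C$ and $\mathcal D$, but not on $f$, $n$ or $\delta$. Dependence on $\mathcal D$ is needed, since some spaces force every distribution-free proper learner to pay the logarithm in (1) (Bousquet et al., 2020). Knowing $\mathcal D$, one could project an optimal majority vote onto $\mathbb C$, but this does not give a fixed preference among consistent concepts.

Write $\lambda(x)=\log\log\log(16x)$, so that $\lambda(x)\ge1$ for $x\ge1$. We prove three results.

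* There is one regularizer $\Phi$, depending on $\mathcal D$, for which every consistent classifier in $\mathbb C_f=\{h:\Phi(h)\le\Phi(f)\}$ satisfies (1) with $\lambda(\theta(d/n))$ in place of $\log(2n/d)$ (Theorem 1).
* The triple logarithm is necessary in the worst case, for each $d\ge100$. In some finite spaces, the worst consistent classifier pays it for *every* target, each at some sample size (Theorem 2).
* There is one prior, depending on $\mathcal D$, for which a random consistent concept attains (2) for every target, sample size and confidence (Theorem 3 and Corollary 2).

These are existence results. We make no claim about efficient computation.

## 2 Error Rates Under a Fixed Regularizer

**Theorem 1.** *There is a bounded, uniformly $\rho$-continuous function $\Phi:\mathbb C\to\mathbb R$, depending only on $\mathbb C$, $d$ and $\mathcal D$, with the following property. For every $f\in\mathbb C$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in V_n$ satisfies*

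$$er(h)\le\max\{\Phi(h)-\Phi(f),0\}+\frac Cn\Big(d\,\lambda(\theta(d/n))+\log\frac1\delta\Big). \tag{3}$$

We first build a regularizer that serves $J$ consecutive doublings of the sample size, at a cost of $d\log J$. Its range is small enough that it disturbs only about $\log\log\theta$ earlier doublings. We then add up such regularizers over overlapping windows with $J\approx\log\log\theta$.

Put $\gamma(x)=\log(2+x)$. This function is concave and at least 1 on $[0,\infty)$, and

$$\gamma(x)\le ax+\log(2/a)\qquad(0<a\le1). \tag{4}$$

The first lemma restates two standard facts.

**Lemma 1.** *Let $W\subseteq\mathcal X$ be measurable, let $w>0$, and put $x=\mathbb P(W)/w$.*

*(a) A family of concepts with $\mathbb P(W\cap(g\triangle g'))>w$ for all distinct members $g,g'$ has size at most $2^{4d\gamma(x)}$.*

*(b) If $m=d/w$ is an integer, then for every $f\in\mathbb C$,*

$$\mathbb E\sup_{h\in V_m(f)\cap\mathbb C_0}2^{m\mathbb P(W\cap(f\triangle h))}\le2^{2d\gamma(x)}.$$

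*Proof.* (a) For $x\le1$ the family has at most one member. Haussler (1995) proved that, under any distribution, an $\epsilon$-separated family of VC dimension at most $d$ has size at most $e(d+1)(2e/\epsilon)^d$. For $x>1$, apply this to $\mathcal D(\cdot\mid W)$ with $\epsilon=1/x$. The result is at most $(4e^2x)^d\le(2+x)^{4d}$.

(b) Let $A_h=W\cap(f\triangle h)$. Draw a second sample $x_1',\dots,x_m'$, and let $N_h$ and $N_h'$ count the points of the two samples in $A_h$. Since $\mathbb E2^{N_h'}=(1+\mathbb P(A_h))^m\ge2^{m\mathbb P(A_h)}$, the left side is at most $\mathbb E\sup_h\mathbf 1[N_h=0]2^{N_h'}$.

Exchange each pair $x_i,x_i'$ independently with probability $1/2$. For a fixed trace of $A_h$ on the $2m$ points, $\mathbf 1[N_h=0]2^{N_h'}$ has mean at most 1 over these exchanges. By Sauer's lemma, the expected number of traces is at most

$$\sum_{i\le d}\binom{2m}{i}\mathbb P(W)^i\le\sum_{i\le d}\frac{(2dx)^i}{i!}\le(e\max\{1,2x\})^d\le(2+x)^{2d}.\qquad\square$$

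**Definition 2.** For $w>0$ and $\kappa\ge0$, a *$(w,\kappa)$-move from $f$* is a random concept $h$, with finitely many values, such that for every measurable $W$,

$$\mathbb E\,2^{(d/w)\mathbb P(W\cap(f\triangle h))}\le2^{2d\gamma(\mathbb P(W)/w)+\kappa}.$$

We call $w$ the *scale* of the move.

**Lemma 2.** *Let $u>0$, and let $J\ge2$ be a power of two. There is a function $\Psi$ on $\mathbb C$, 1-Lipschitz for $\rho$, with*

$$0\le\Psi\le Cu\big(J\log J+\log(2\theta(u))\big), \tag{5}$$

*such that every $(w,\kappa)$-move $h$ from any $f$, with $w\in\{u,u/2,\dots,u/2^{J-1}\}$, satisfies*

$$\mathbb E[\Psi(f)-\Psi(h)]\ge\tfrac23\mathbb E\rho(f,h)-Cw\log J-2\kappa w/d. \tag{6}$$

*Proof.* Consider a one-player game on $\mathbb C$. In a round, the player jumps from the current concept $g$ to any $g'$. The player then makes a $(w,\kappa)$-move $h$ from $g'$, at one of the $J$ scales, and receives

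$$\tfrac23\rho(g',h)-\rho(g,g')-C_1w\log J-2\kappa w/d,$$

where $C_1$ is a large constant. A strategy chooses rounds adaptively and stops after a bounded number of them, possibly zero. Let $\Psi(f)$ be the supremum of the expected total reward from $f$.

Clearly $\Psi\ge0$. Redirecting the first jump shows that $\Psi$ is 1-Lipschitz. Making one move and then playing almost optimally gives (6). It remains to prove the upper bound in (5), so fix a strategy. We show that half of the label changes along its path can be located in advance with little advice. By Definition 2, a move cannot change many labels in a small region that is named in advance.

*Step 1: the path.* Let $v=u/2^{J-1}$. Give a round of scale $w$ exactly $2w/v$ consecutive time slots. The jump takes the first, the move takes the second, and the rest are idle. Let $f_t$ be the concept after slot $t$.

Let $\tau$ be the sum of the scales of all rounds. Let $H$ be the least number of the form $2^aJu$, with $a\ge0$ an integer, such that $H\ge\tau$. Then $H\le2\tau+Ju$. Pad the path with idle slots to length $2H/v$, which is a power of two. Let $\ell_0$ and $\ell_1$ be the total $\rho$-lengths of the jumps and of the moves, and put $\ell=\ell_0+\ell_1$. All these quantities are random.

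For a dyadic interval $I=(a,b]$ of slots, put $D_I=f_a\triangle f_b$ and $\ell_I=\sum_{t\in I}\mathbb P(D_t)$, where $D_t=f_{t-1}\triangle f_t$. Define sets $R_I\subseteq D_I$ from the top down. For the root, which is the whole interval, $R_I=D_I$. If $I$ has first half $I'$ and second half $I''$, put

$$R_{I'}=R_I\cap D_{I'},\qquad R_{I''}=(R_I\cup D_{I'})\cap D_{I''}.$$

Since $R_I\subseteq D_I=D_{I'}\triangle D_{I''}$,

$$\begin{aligned}\mathbb P(R_{I'})+\mathbb P(R_{I''})&=\mathbb P(R_I)+\mathbb P(D_{I'}\cap D_{I''}),\\ \mathbb P(D_{I'})+\mathbb P(D_{I''})&=\mathbb P(D_I)+2\mathbb P(D_{I'}\cap D_{I''}).\end{aligned}$$

Thus $2\mathbb P(R_I)-\mathbb P(D_I)$ is additive over halves. It is nonnegative at the root, so $\sum_t\mathbb P(R_t)\ge\ell/2$. Discarding the jumps gives

$$\sum_{\text{moves }t}\mathbb P(R_t)\ge\frac{\ell_1-\ell_0}{2}. \tag{7}$$

*Step 2: advice for one scale.* Fix one of the scales $w$. A *block* is a dyadic interval of $2Jw/v$ slots. It contains at most $J$ moves of scale $w$, and there are $2^K=H/(Jw)$ blocks. Call a dyadic interval *large* if it is a union of blocks. There are fewer than $2H/(Jw)$ large intervals.

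For each measurable $U$, fix a maximal list $g^U_1,g^U_2,\dots$ of concepts that pairwise differ on mass more than $w$ inside $U$. Every concept differs from some entry on mass at most $w$ inside $U$. Order the list for $U=\mathcal X$ by distance from $f_0$. An index past the end of a list refers to its first entry.

An *advice* $\alpha$ consists of a positive integer, read as $K+1$, and a positive integer $i_I$ for each large interval that this $K$ determines. Its weight $\omega(\alpha)$ is the product of $1/(i(i+1))$ over all these integers $i$. The weights sum to 1.

Given any advice, define from the top down, for large $I=(a,b]$,

$$\hat R_I=U_I\cap\big(f_a\triangle g^{U_I}_{i_I}\big),\qquad U_{\text{root}}=\mathcal X,\qquad U_{I'}=\hat R_I,\qquad U_{I''}=\hat R_I\cup D_{I'}.$$

For a slot $t$ in a block $I$, put

$$W_t=\hat R_I\cup\bigcup_{s\in I,\ s<t}D_s,$$

and put $W_t=\emptyset$ beyond the horizon named by the advice. For fixed $\alpha$, the set $W_t$ is determined by $f_0,\dots,f_{t-1}$. Applying Definition 2 to each move of scale $w$ in turn, the product over these moves

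$$Z(\alpha)=\prod_t2^{(d/w)\mathbb P(W_t\cap D_t)-2d\gamma(\mathbb P(W_t)/w)-\kappa_t}$$

has expectation at most 1.

Now choose $\alpha$ after seeing the whole path. Use the true $K$, and choose the indices within their lists so that $\mathbb P(\hat R_I\triangle(U_I\cap D_I))\le w$ for every large $I$. For this random advice, $\mathbb E[\omega(\alpha)Z(\alpha)]\le\sum_{\alpha'}\omega(\alpha')\mathbb EZ(\alpha')\le1$. Jensen's inequality gives

$$\mathbb E\sum_t\mathbb P(W_t\cap D_t)\le\mathbb E\Big[\frac wd\log\frac1{\omega(\alpha)}+\sum_t\Big(2w\gamma\Big(\frac{\mathbb P(W_t)}w\Big)+\frac{\kappa_tw}d\Big)\Big], \tag{8}$$

with sums over the moves of scale $w$.

*Step 3: the advice is accurate.* Put $e_I=\mathbb P(R_I\setminus\hat R_I)$, so that $e_{\text{root}}\le w$. If $I^*$ is a large half of $I$, then

$$R_{I^*}\setminus(U_{I^*}\cap D_{I^*})\subseteq(R_I\setminus\hat R_I)\cap D_{I^*}.$$

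The right sides for the two halves are disjoint, so $e_{I'}+e_{I''}\le e_I+2w$. Hence the sum of $e_I$ over all blocks is at most $2H/J$.

Let $t$ lie in a block $I$. A point of $R_t\setminus W_t$ changes label at $t$ and at no earlier slot of $I$. So these sets are disjoint as $t$ ranges over $I$. By the recursion defining $R$, they lie in $R_I\setminus\hat R_I$. Summing over the moves of scale $w$,

$$\sum_t\mathbb P(R_t)\le\sum_t\mathbb P(W_t\cap D_t)+2H/J. \tag{9}$$

*Step 4: the advice is short.* Put $\Gamma=\gamma(J^2\ell/H)$. Since $\mathbb P(\hat R_I\setminus D_I)\le w$, both $U_{I'}$ and $U_{I''}$ have mass at most $\ell_I+w$. The same holds for $W_t$ when $t$ lies in the block $I$.

By Lemma 1(a), the index $i_I$ contributes at most $9d\gamma(\mathbb P(U_I)/w)$ to $\log(1/\omega)$. There are $m_k=H/(2^kJw)$ intervals made of $2^k$ blocks. For $k<K$, their sets $U_I$ have total mass at most $2\ell+m_kw$. By concavity, the indices below the root contribute at most

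$$9d\sum_km_k\,\gamma(1+2^{k+1}J\ell/H)\le9d\sum_km_k(k+1+\Gamma)\le\frac{54d\Gamma H}{Jw}.$$

The integer $K+1$ contributes at most $2H/(Jw)$.

At the root, all entries up to the chosen one lie in $B(f_0,\ell+2u)$. They therefore differ only inside a measurable set of mass at most $\theta(u)(\ell+2u)$. By Lemma 1(a), the root contributes at most

$$9d\big[\log(u/w)+\log(2\theta(u))+\gamma(\ell/u)\big].$$

Summed over the $J$ scales, the terms $(w/d)\log(1/\omega)$ are thus at most

$$56H\Gamma+18u\big[1+\log(2\theta(u))+\gamma(\ell/u)\big].$$

*Step 5: summing over scales.* Give each move $t$ the set $W_t$ belonging to its own scale $w_t$. There are $J$ scales, each with at most $J$ moves per block, so $\sum_t\mathbb P(W_t)\le J^2\ell+\tau$. If there is any move, concavity and $\tau\le H$ give

$$\sum_tw_t\gamma(\mathbb P(W_t)/w_t)\le\tau\gamma(1+J^2\ell/\tau)\le H\gamma(1+J^2\ell/H)\le2H\Gamma.$$

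Combining this with (7), (8), (9) and Step 4,

$$\mathbb E\,\frac{\ell_1-\ell_0}2\le\mathbb E\Big[\sum_t\frac{\kappa_tw_t}d+C\big(H\Gamma+u\gamma(\ell/u)+u\log(2\theta(u))\big)\Big].$$

By (4), $C(H\Gamma+u\gamma(\ell/u))\le\ell/10+C'H\log J$ for a universal $C'$. Since $H\le2\tau+Ju$,

$$\mathbb E\Big[\tfrac25\ell_1-\tfrac35\ell_0-C\tau\log J-\sum_t\frac{\kappa_tw_t}d\Big]\le Cu\big(J\log J+\log(2\theta(u))\big).$$

These constants do not depend on $C_1$. Multiplying by $5/3$ and taking $C_1$ large proves (5). $\square$

*Proof of Theorem 1.* Define integers by

$$j_0=-10,\qquad b_k=\big\lceil\log\log\big(4\theta(2^{-j_k})\big)\big\rceil,\qquad j_{k+1}=j_k+b_k.$$

Then $b_k\ge1$ and $j_{10}=0$. Passing from $k$ to $k+1$ multiplies $\theta$ by at most $2^{b_k}$, which at most doubles $\log(4\theta)$. Hence $b_k\le b_{k+1}\le b_k+1$, and $j_{k+10}-j_k\le55b_k$.

Let $J_k$ be the least power of two that is at least $55b_k$. Let $\Psi_k$ be given by Lemma 2 with $u=2^{-j_k}$ and $J=J_k$. It serves all scales $2^{-j}$ with $j_k\le j<j_{k+10}$. By (5), for $k\ge1$,

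$$0\le\Psi_k\le C2^{b_k-j_k}\le2C\,2^{-j_{k-1}}. \tag{10}$$

With $q=6/5$, put

$$\Phi=-\sum_{i\ge0}q^i\Psi_i.$$

The series converges uniformly by (10), so $\Phi$ is bounded and uniformly continuous.

The theorem is trivial for $n<d$. Otherwise choose $j\ge0$ so that $m=d2^j$ satisfies $m\le n<2m$, and put $w=2^{-j}$. Take $k\ge10$ with $j_k\le j<j_{k+1}$. For a $(w,\kappa)$-move $h$ from $f$, the quantity $\mathbb E[\Psi_i(f)-\Psi_i(h)]$ is at least

* $\frac23\mathbb E\rho(f,h)-Cw\log J_k-2\kappa/m$ for $k-9\le i\le k$, by (6);
* $-\mathbb E\rho(f,h)$ for $i\le k-10$ and for $i=k+1$, by the Lipschitz property;
* $-Cw2^{k-i}$ for $i\ge k+2$, by (10).

Multiply by $q^{i-k}$ and sum. The coefficient of $\mathbb E\rho(f,h)$ is at least $4(1-q^{-10})-6q^{-10}-q>1$. Therefore

$$\mathbb E\big[\rho(f,h)-q^{-k}(\Phi(h)-\Phi(f))\big]\le Cw\log J_k+12\kappa/m. \tag{11}$$

Set $\kappa=\log(1/\delta)$. Call a concept $h$ *bad* if the expression in brackets exceeds the right side of (11). Suppose that $V_m\cap\mathbb C_0$ contains a bad concept with probability greater than $\delta$. Then the same is true for some finite list of bad concepts from $\mathbb C_0$. Condition on $V_m$ meeting this list, and select its first consistent entry. By Lemma 1(b), this is a $(w,\kappa)$-move, which contradicts (11).

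If any $h\in V_m$ is bad, then a sequence in $\mathbb C_0$ converging pointwise to $h$ is eventually consistent and, by continuity of $\Phi$, eventually bad. So with probability at least $1-\delta$, the set $V_n\subseteq V_m$ has no bad member. Finally, $q^{-k}\le1$, $d/n\le w<2d/n$, and $\log J_k\le C\lambda(\theta(d/n))$. This gives (3). $\square$

Because (3) holds for all of $V_n$, it also covers the monotone adversary of Larsen, Pabbaraju, and Shetty (2026). This adversary inspects the sample and then inserts arbitrary correctly labeled examples.

**Corollary 1.** *Suppose a training set of size $n'$ consists of $n\ge1$ independent examples from $\mathcal D$ and any correctly labeled insertions. Let the learner return a consistent concept that minimizes the function $\Phi$ of Theorem 1 to within $1/n'$. Then, with probability at least $1-\delta$, its error is at most*

$$\frac Cn\Big(d\,\lambda(\theta(d/n))+\log\frac1\delta\Big).$$

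*The learner need not know $n$. Moreover, if $\mathbb C$ is finite, there is one target for which, at each $n$ and $\delta$, this bound holds for all of $V_n$.*

*Proof.* The output $h$ lies in $V_n$ and has $\Phi(h)\le\Phi(f)+1/n$. For the last claim, take a target maximizing $\Phi$. $\square$

To our knowledge, the published guarantees for a fixed regularizer on a general concept space are those valid for all consistent classifiers. In the worst case, Corollary 1 improves their factor $\log(n/d)$ to $\log\log\log(n/d)$.

## 3 Concept Spaces With No Easy Target

**Theorem 2.** *For each $d\ge100$ there are arbitrarily large $N$ for which the following holds. There is a concept space of VC dimension at most $d$ on a finite set, with $\mathcal D$ uniform, in which every target $f$ has a sample size $n\le N$ such that, with probability at least $9/10$,*

$$\max_{h\in V_n}er(h)\ge\frac{c\,d\,\lambda(N)}n.$$

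Whatever $\Phi$ is, a target maximizing it has $\mathbb C_f=\mathbb C$. Also $\theta(d/n)\le N$ here. Hence $\lambda$ cannot be replaced in Theorem 1 by any nondecreasing function of smaller order, even with $n$ as its argument.

We need a finite space in which every concept is almost the center of a large star. The recursion below resembles the diamond graphs used in metric embedding (Newman and Rabinovich, 2003). Its branches are tilted so that the VC dimension stays bounded.

**Lemma 3.** *For every integer $M\ge7$ there are an integer $T\le4M^{2M^4}$ and nonempty classes $\mathbb H_1,\dots,\mathbb H_T$ on a set of size at most $M^{T+CM^4}$, whose union has VC dimension at most 88, with the following property. Put $\mathbb H_{T+1}=\mathbb H_1$. For each $t\le T$ there is an integer $r\ge1$ such that every $f\in\mathbb H_t$ has pairwise disjoint sets $Z,G_1,\dots,G_M$ with*

$$|Z|\le r/M,\qquad|G_i|=r,\qquad f\triangle(Z\cup G_i)\in\mathbb H_{t+1}\quad(1\le i\le M).$$

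The sets $Z$ cannot all be empty for large $M$, since every finite class of VC dimension $d$ has a concept with a teaching set of size $O(d^2)$ (Hu et al., 2017).

*Proof. Strips.* Put $K=M^2$, $Q=M^K$ and $h_k=Q^{2(K-k)}$. Let $X=\{0,\dots,Q-1\}\times\{0,\dots,h_0-1\}$, viewed as $Q$ columns. We build a tree of *strips* with levels $0,\dots,K$. A strip at level $k$ has the form

$$S=\{(x,y):x\in E,\ 0\le y-ax-b<h_k\},\qquad|E|=(M-1)^kM^{K-k}.$$

The root is $X$. For $k<K$, split $E$ from left to right into equal groups $E_1,\dots,E_M$. The strip $S$ has a child $S_{i,p}$ for each $1\le i\le M$ and $0\le p<Q^2-MQ$. This child has column set $E\setminus E_i$, slope $a+ih_{k+1}$ and intercept $b+ph_{k+1}$.

Each column of $S$ consists of $Q^2$ runs of length $h_{k+1}$, numbered upward from 0. In column $x$, the child $S_{i,p}$ occupies run number $ix+p$. So children lie inside their parent, and two distinct children meet in at most one column. Consequently:

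(∗) The strips containing two given points from different columns form a path in the tree.

*Flipping a strip.* The following procedure changes the label of each point of $S$ exactly once. At level $K$, flip all of $S$ in one *forced step*, with *budget* $|S|$. At level $k<K$, do the following.

1. In a *choice step*, pick $i$ and flip the points of $S$ in the columns $E_i$.
2. In a forced step, flip the runs below $S_{i,0}$ in the columns $E\setminus E_i$.
3. Flip $S_{i,0},S_{i,1},\dots$ in order, recursively.
4. In a forced step, flip what remains of $S$.

Steps 2 and 4 each flip at most $MQ$ runs per column. Give each the integer budget $M|S|/Q$, which bounds the number of points it flips.

Run the procedure on $X$, starting from the empty set. It takes $T\le4Q^{2K}=4M^{2M^4}$ steps. The types and budgets of the steps, and the sizes of the choice steps, do not depend on the choices. The strips visited at any one level are disjoint, and at most $Q^{2K}$ are visited at level $K$. So the budgets sum to at most

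$$\big(2KM/Q+(1-1/M)^K\big)|X|\le2e^{-M}|X|. \tag{12}$$

*VC dimension.* Let $\mathcal A$ consist of the flipped sets after any step of any run. Suppose $\mathcal A$ shatters a set $Y$ of $s\ge2$ points. Each column is flipped from bottom to top, so the points of $Y$ lie in distinct columns.

Given $A\in\mathcal A$, consider the nested calls in progress during a step that produces $A$. Let $S$ be the deepest of their strips with $|S\cap Y|\ge2$. Completed calls flip their whole strip, so $A\setminus S$ is a set $F_S$ determined by the node $S$. If $S'$ descends from $S$, then $F_S\subseteq F_{S'}\subseteq F_S\cup(S\setminus S')$. Along a path as in (∗), the set $S\cap Y$ therefore takes at most $s$ values, and it determines $F_S\cap Y$. So there are at most $s\binom s2$ possible pairs $(S\cap Y,F_S\cap Y)$.

Inside $S$, the set $A$ is the union of a vertical slab, a lower halfplane, and possibly part of the child being flipped. By the choice of $S$, that child contains at most one point of $Y$. Slabs and lower halfplanes each have at most $s^2$ traces on $Y$. Hence

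$$2^s\le s\binom s2\cdot s^2\cdot s^2\cdot(s+1)\le s^8,$$

so $s\le43$. By Sauer's lemma, $\mathcal A$ together with its complements in $X$ has VC dimension at most 87.

*Closing the cycle.* For a word $z\in\{1,\dots,M\}^t$ with $1\le t\le T$, let $A_z$ be the flipped set after $t$ steps. Here each choice step follows its letter of $z$, and forced steps ignore theirs. If step $t$ is forced with budget $\beta$, create a set $Y_z$ of $M\beta$ new points. Otherwise let $Y_z=\emptyset$.

Let $\bar Y_z$ be the union of $Y_{z'}$ over the nonempty prefixes $z'$ of $z$. These sets correspond to paths from the root of a tree, so they have VC dimension at most 1. Put

$$\mathbb H_t=\big\{A_z\cup\bar Y_z,\ (X\setminus A_z)\cup\bar Y_z\ :\ z\in\{1,\dots,M\}^t\big\}.$$

The union of these classes has VC dimension at most 88. The domain has at most $3M^{T+1}|X|\le M^{T+CM^4}$ points.

Finally, let $f\in\mathbb H_t$ come from the word $z$.

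* If step $t+1$ is a choice step, take $Z=\emptyset$ and let the $G_i$ be its $M$ alternatives.
* If step $t+1$ is forced, let $Z$ be the set it flips and take $G_i=Y_{zi}$.
* If $t=T$, then $A_z=X$. Take $Z=\bar Y_z$, and let the $G_i$ be the alternatives of the first step, so that $r=|X|/M$. By (12), $|Z|\le2Me^{-M}|X|\le r/M$. $\square$

*Proof of Theorem 2.* Let $m=\lfloor d/100\rfloor$, and take $M$ large in terms of $m$. Let $\mathcal X$ consist of $m$ disjoint copies of the domain in Lemma 3. A concept is obtained by picking one $t$, and then a member of $\mathbb H_t$ on each copy. The VC dimension is at most $88m$.

Fix a target, with its $t$ and $r$. Put $p=r/|\mathcal X|\le1/M$ and $n=\lfloor\ln M/(4p)\rfloor\ge\ln M/(8p)$. In one copy, the sample misses each $G_i$ with probability $(1-p)^n\ge M^{-1/2}$. These $M$ events are pairwise negatively correlated. By Chebyshev's inequality, the probability that none occurs is at most $M^{-1/2}$. The sample meets $Z$ with probability at most $np/M\le(\ln M)/M$.

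For large $M$, then, with probability at least $9/10$ the sample misses some $Z\cup G_i$ in every copy. Flipping these sets gives a consistent concept $h$ with

$$er(h)\ge mp\ge\frac{m\ln M}{8n}.$$

Put $N=\lceil|\mathcal X|\ln M\rceil\ge n$. For large $M$ we have $\log\log(16N)\le M^5$, so $\lambda(N)\le5\log M$. $\square$

The construction also shows that Corollary 1 is tight for learners that return the first consistent concept in a fixed order. For each concept $g$, add a point of probability zero that only $g$ labels positive. This raises the VC dimension by at most one. Let $f$ be last in the order, and let $h$ be as in the proof above. The adversary inserts the new points of all concepts other than $f$ and $h$, and the learner must then return $h$.

## 4 Specializing to the Gibbs Algorithm

Theorem 2 concerns the worst consistent member of $\mathbb C_f$. A typical consistent concept can do better. Given a prior $\pi$ on $\mathbb C$, the *Gibbs algorithm* outputs $h\sim\pi(\cdot\mid V_n)$. Equivalently, it returns the first consistent entry of a list drawn independently from $\pi$ in advance.

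The next theorem turns any learner with exponential error tails into a single prior. It does not require finite VC dimension. There are no insertions in this section.

**Theorem 3.** *Let $\mathbb C$ be totally bounded under $\rho$. Suppose there are $a\ge1$, numbers $\epsilon_m\ge0$, and a measurable deterministic learner whose output $\hat f_m$ on $m$ examples satisfies*

$$\Pr\big(er(\hat f_m)>\epsilon_m+at/m\big)\le e^{-t} \tag{13}$$

*for all targets in $\mathbb C$, all $m\ge1$ and all $t\ge0$. This learner may be improper and may depend on $\mathcal D$.*

*Then there is a countably supported prior $\pi$ on $\mathbb C$, depending on $\mathcal D$, with the following property. For every $f\in\mathbb C$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample and $h\sim\pi(\cdot\mid V_n)$,*

$$er(h)\le4\epsilon_m+\frac{Ca\log(2a/\delta)}n,\qquad m=2^{\lfloor\log n\rfloor}.$$

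Mixing priors supported on nets is a standard device (Ghosal, Ghosh, and van der Vaart, 2000). So is averaging over a target drawn from the prior (Haussler, Kearns, and Schapire, 1994). We prove an average-case bound for each net separately, whatever the weights on the other nets. We then choose all the weights by a fixed-point argument in the manner of Nash (1951).

*Proof.* Choose nested finite sets $\mathcal N_1\subseteq\mathcal N_2\subseteq\cdots$ in $\mathbb C$, with $\mathcal N_i$ maximal among sets whose pairwise distances exceed $2^{-i}$. Every concept is within $2^{-i}$ of $\mathcal N_i$. Given a sequence $\sigma=(\sigma_i)$ of distributions on the sets $\mathcal N_i$, let $\pi_i$ be the average of $\sigma_i$ and the uniform distribution on $\mathcal N_i$. Put $\pi=\sum_{i\ge1}2^{-i}\pi_i$.

For integers $1\le k\le j$, set

$$m=2^{j-k},\qquad t=\ln(8a\cdot32^k),\qquad\epsilon=\epsilon_m+at/m.$$

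For $g\in\mathcal N_j$, define

$$p_{j,k}(g)=\mathbb E\sup_{n\ge m}\pi\big(\{h:\rho(g,h)>4\epsilon\}\ \big|\ V_n(g)\big).$$

*Step 1: an average-case bound.* We claim that, for every $\sigma$,

$$\sum_g\pi_j(g)\,p_{j,k}(g)\le4\cdot4^{-k}. \tag{14}$$

Draw a level $I$ with $\Pr(I=i)=2^{-i}$, and then a target $g\sim\pi_I$. Let $E$ be the event $\rho(g,\hat f_m)>\epsilon+2^{-I}/4$. By (13),

$$\Pr(E)\le e^{-t}\sum_i2^{-i}\exp\Big(-\frac{m2^{-i}}{4a}\Big)\le\frac{8ae^{-t}}m=\frac{32^{-k}}m.$$

Let $Y_n$ be the conditional probability of $E$ given the first $n$ labeled examples. This is a martingale, so Doob's inequality gives $\Pr(\sup_nY_n>4^{-k})\le8^{-k}/m$. Conditioning on $I=j$ multiplies probabilities by at most $2^j=2^km$. Thus, given $I=j$, each of the following fails with probability at most $4^{-k}$, the second by (13):

(i) $\sup_nY_n\le4^{-k}$;

(ii) $\rho(g,\hat f_m)\le\epsilon$.

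Next, let $g_i$ be a nearest point to $g$ in $\mathcal N_i$. By separation,

$$\rho(g,h)>2^{-i}/2\qquad\text{for all }h\in\mathcal N_i\setminus\{g_i\}. \tag{15}$$

We have $g_i=g$ for $i\ge j$. So any $g_i\ne g$ equals some $g_l$ with $g_l\ne g_{l+1}$. The nets are nested, so (15) at level $l+1$ gives $2^{-l}/4<\rho(g,g_l)\le2^{-l}$. Since $m\epsilon\ge t\ge1$,

$$\sum_{l:\,2^{-l}>4\epsilon}e^{-m2^{-l}/4}\le2e^{-m\epsilon}\le4^{-k}.$$

Hence the following also fails with probability at most $4^{-k}$:

(iii) no $g_i$ with $\rho(g,g_i)>4\epsilon$ lies in $V_m(g)$.

Assume (i)–(iii), and let $n\ge m$. Draw $(i,h)$ from the posterior of $(I,g)$ given only the $n$ labeled examples, so that $h\sim\pi(\cdot\mid V_n(g))$. If $\rho(g,h)>4\epsilon$, then $h\ne g_i$ by (iii). By (15),

$$\rho(g,h)>\max\{4\epsilon,2^{-i}/2\}\ge2\epsilon+2^{-i}/4.$$

By (ii), it follows that $\rho(h,\hat f_m)>\epsilon+2^{-i}/4$. This event has posterior probability $Y_n\le4^{-k}$. Adding the three failure probabilities proves (14).

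*Step 2: choosing the weights.* For $g\in\mathcal N_j$, put $F_j(g)=\sum_{k=1}^j2^kp_{j,k}(g)$. By (14) and $\sigma_j\le2\pi_j$,

$$\sum_g\sigma_j(g)F_j(g)\le8\qquad\text{for all }j\text{ and }\sigma. \tag{16}$$

In the product topology, the sequences $\sigma$ form a compact convex subset of a locally convex space. The prior $\pi$ depends continuously on $\sigma$ in total variation. Moreover, $\pi(V_n(g))\ge2^{-j-1}/|\mathcal N_j|$ for $g\in\mathcal N_j$, whatever the sample and $n$. So each $F_j(g)$ is continuous in $\sigma$.

Let $s_j(g)=\max\{F_j(g)-8,0\}$, and consider the map

$$\sigma_j(g)\ \longmapsto\ \frac{\sigma_j(g)+s_j(g)}{1+\sum_{g'}s_j(g')}.$$

By the Schauder–Tychonoff theorem, this continuous self-map has a fixed point. There, $\sigma_j(g)\sum_{g'}s_j(g')=s_j(g)$ for all $j$ and $g$. If the sum were positive for some $j$, then $\sigma_j$ would be supported where $F_j>8$, contrary to (16). Thus the corresponding prior $\pi$ satisfies

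$$p_{j,k}(g)\le8\cdot2^{-k}\qquad\text{for all }1\le k\le j\text{ and all }g\in\mathcal N_j.$$

*Step 3: arbitrary targets.* The support of $\pi$ is $\rho$-dense in $\mathbb C$, so $\pi(V_n)>0$ almost surely for every target. Given $f$, $n$ and $\delta$, take

$$m=2^{\lfloor\log n\rfloor},\qquad k=\lceil\log(10/\delta)\rceil,\qquad j=k+\log m.$$

Choose $g\in\mathcal N_j$ with $\rho(f,g)\le2^{-j}$. The concepts $f$ and $g$ label the sample differently with probability at most $n2^{-j}\le2\cdot2^{-k}$. When they label it identically, $V_n(f)=V_n(g)$. So, with probability at least $1-10\cdot2^{-k}\ge1-\delta$,

$$er(h)\le4\epsilon+2^{-j}\le4\epsilon_m+\frac{4at+1}m.$$

Since $m>n/2$ and $t\le C\log(2a/\delta)$, the theorem follows. $\square$

**Corollary 2.** *For every concept space of VC dimension at most $d$ and every $\mathcal D$, there is a prior with the following property. For every target, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the Gibbs algorithm has error at most*

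$$C\,\frac{d+\log(1/\delta)}n.$$

*The same bound holds for the majority vote under the posterior.*

*Proof.* Lemma 1(a) gives total boundedness. Hanneke (2016a) gives a learner, independent of $\delta$, that satisfies (13) with $\epsilon_m=Cd/m$ and a universal $a$. Theorem 3 yields the first claim.

Integrating this tail bound gives $\mathbb Ee^{cn\,er(h)}\le e^{Cd}$. By the inequalities of Markov and Jensen, the posterior mean of $er(h)$ is then at most $C(d+\log(1/\delta))/n$ with probability at least $1-\delta$. The error of the vote is at most twice this mean. $\square$

Haussler, Kearns, and Schapire (1994) obtained expected error $O(d/n)$ for the Gibbs algorithm on average over a target drawn from the prior. Corollary 2 shows that, given $\mathcal D$, one prior achieves this for each individual target, at every sample size, and with the optimal dependence on $\delta$.

One case remains open. Suppose there are no insertions, and the learner returns the first consistent concept of a finite space in a *deterministic* order chosen from $\mathbb C$ and $\mathcal D$. Theorem 1 bounds its loss relative to (2) by a triple logarithm. We do not know whether this loss can be made constant.
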